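# A TWO-STAGE FEASIBLE DIRECTION ALGORITHM WITH UNIT STEPS AND SUPERLINEAR CONVERGENCE, WITHOUT SECOND-ORDER CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study a two-stage feasible direction algorithm for inequality constrained problems. It solves only linear systems, keeps strictly feasible iterates, and decreases the objective by a search along a straight line. Herskovits' superlinear convergence theorem for such an algorithm assumes that the step-length is one. We change the size of the deflection and prove this property, with no second-order correction and no model of the individual constraint Hessians.

Suppose that the iterates accumulate at a regular Kuhn-Tucker point satisfying strict complementarity and second-order sufficiency. If the matrices and their inverses are bounded and satisfy the usual two-sided projected quasi-Newton condition, then unit steps are eventually accepted and the objective values converge Q-superlinearly. Under the one-sided condition the iterates do so as well.

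If the second derivatives are Lipschitz, no hypothesis on the matrices is needed for Powell's damped BFGS update, with a restart test that acts finitely often. Unit steps are again accepted, the objective values converge Q-superlinearly, and the iterates converge R-superlinearly at an explicit rate.

## 1. INTRODUCTION AND PRELIMINARIES

In ref. [1], Herskovits introduced variable metric techniques into a two-stage feasible direction algorithm for the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m. \tag{1.1}$$

The first stage gives a descent direction $d_0$, and the second deflects it into the feasible region by an amount $\rho|d_0|^2$. Theorem 5.1 of [1] asserts Q-superlinear convergence under three hypotheses on quantities produced by the algorithm:

a) the step-length is one;

b) the matrices and their inverses are bounded, and leave the normal subspace invariant;

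c) the matrices approximate the Hessian of the Lagrangian, projected on both sides onto the tangent subspace, along the search direction.

The implementation in [1] uses Powell's damped BFGS update, for which none of these is verified.

Hypothesis a) is the difficulty known as the Maratos effect. It is still assumed in the straight-line method of [2]. Monotone feasible methods remove it by evaluating the constraints at an auxiliary point, computing a second-order correction, and searching along an arc. This is done by Panier, Tits and Herskovits [3], Qi and Qi [4], Lawrence and Tits [5], Bakhtiari and Tits [6], and recently by Tang et al. [7]. These works assume bounds on the matrices.

Bonnans, Panier, Tits and Zhou [8] avoid the correction asymptotically, but their search is nonmonotone. Quadratically constrained subproblems [9] also avoid it, but they use the Hessian of each constraint. For the damped update itself, Powell [10] proved R-superlinear convergence of sequential quadratic programming, assuming unit steps and convergence of the iterates.

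In this work we keep the straight line and require $f$ to decrease at every iteration. We deflect by a slowly vanishing fraction of the predicted decrease. Short steps then build up a reserve of slack in the active constraints, and the reserve pays for later unit steps. At a nondegenerate solution (Definition 1.2) we obtain the following.

- Theorem 5.1 removes a) and the invariance in b). Under c) it gives one-step Q-superlinear convergence of the objective values. For the iterates, one-step convergence needs a one-sided form of c), and an example shows that [1] must be corrected on this point.
- Theorem 6.1 removes a), b) and c) for the damped update, when the second derivatives are Lipschitz. The objective values converge Q-superlinearly and the iterates R-superlinearly. The Hessian of the Lagrangian may be indefinite.

In both cases each late iteration evaluates the functions and their gradients at one point only. If an upper bound on the curvature of the constraints is known, no infeasible point is ever evaluated. To our knowledge, these unit-step results are new for monotone feasible methods that use neither a correction nor the individual constraint Hessians.

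The reserve is related to two earlier ideas. In [8], the decrease obtained in earlier iterations pays for the present step. In interior point methods, full steps stay feasible when the barrier parameter decreases less than quadratically [11].

Section 2 states the algorithm and section 3 proves global convergence. Section 4 estimates one iteration near a solution. Sections 5 and 6 contain the two main theorems.

### NOTATIONS

Norms are Euclidean, except for $|\cdot|_1$. The vector $\mathbf 1$ has unit entries, and $v^-$ has entries $\min(v_i,0)$. We put

$$A=[\nabla g_1,\dots,\nabla g_m],\qquad G=\operatorname{diag}(g_i),\qquad L(x,\lambda)=f(x)+\lambda^Tg(x).$$

For $B$ symmetric positive definite, $\kappa(B)=\max\{2,\|B\|,\|B^{-1}\|\}$.

### DEFINITIONS

**Definition 1.1.** A feasible point is *regular* if the gradients of its active constraints are linearly independent. It is a *Kuhn-Tucker point* if $\nabla f+A\lambda=0$ and $G\lambda=0$ for some $\lambda\ge0$.

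**Definition 1.2.** Let $x^*$ be a regular Kuhn-Tucker point, with multiplier $\lambda^*$ and active set $J$. Put

$$H=\nabla^2_{xx}L(x^*,\lambda^*),\qquad T=\{v:\nabla g_i(x^*)^Tv=0,\ i\in J\}.$$

The point is *nondegenerate* if $\lambda_i^*>0$ for $i\in J$ and $H$ is positive definite on $T$. We call $P$ the orthogonal projection on $T$, and $Q=I-P$.

## 2. STATEMENT OF THE ALGORITHM

We assume throughout that:

i) $g(x^0)<0$, and $\Omega_0=\{x: g(x)\le0,\ f(x)\le f(x^0)\}$ is compact;

ii) $f$ and the $g_i$ are $C^2$;

iii) all points of $\Omega_0$ are regular.

Following Glad and Polak [12], let $\pi(x)$ minimize $|\nabla f+A\pi|^2+|G\pi|^2$. By iii), this linear least squares problem has a unique solution, which is $C^1$ in $x$. Define

$$\varepsilon(x)=\big(|\nabla f+A\pi|^2+|G\pi|^2+|\pi^-|^2\big)^{1/2},\qquad \omega_i=\max(\pi_i,0)+\varepsilon,\qquad R=\operatorname{diag}(1/\omega_i).$$

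On $\Omega_0$, $\varepsilon$ is continuous and vanishes exactly at the Kuhn-Tucker points. We also use

$$\psi(\nu)=\nu/\sqrt{\log(3+\nu)},\qquad \nu\ge0.$$

This function is increasing, $\psi(\nu)\le\nu$, and $\psi(c\nu)\ge c\psi(\nu)$ for $0\le c\le1$.

**The algorithm**

**Step 1.** If $\varepsilon(x)=0$, stop. Otherwise take a symmetric positive definite $B$ and solve

$$Bd_0+A\lambda_0=-\nabla f,\qquad A^Td_0+RG\lambda_0=0. \tag{2.1}$$

**Step 2.** Set

$$\chi=-\nabla f^Td_0+|\lambda_0^-|^2,\qquad \delta=\min\Big\{\varepsilon^{3/2},\ \frac{\varepsilon^2\,\psi(\chi/\varepsilon^2)}{2+2|\lambda_0|_1}\Big\}, \tag{2.2}$$

and solve

$$Bd+A\lambda=-\nabla f,\qquad A^Td+RG\lambda=\lambda_0^--\delta\mathbf 1. \tag{2.3}$$

**Step 3.** Take the first $t$ in $\{1,\frac12,\frac14,\dots\}$ such that, for all $i$,

$$\hat g_i(t)<0,\qquad \hat g_i(t)\le\max\{-\sqrt\varepsilon,\ g_i+t\nabla g_i^Td+t\delta/2\}, \tag{2.4}$$

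and

$$f(x+td)\le f(x)+\tfrac14\,t\nabla f^Td. \tag{2.5}$$

**Step 4.** Replace $x$ by $x_+=x+td$ and go to step 1.

The term $\lambda_0^-$ follows the treatment of negative multipliers in [3, 4].

In the plain version, $\hat g_i(t)=g_i(x+td)$. If $K\ge0$ with $\nabla^2g_i\preceq KI$ everywhere is known, we may instead use the upper model of the moving balls method [13],

$$\hat g_i(t)=g_i+t\nabla g_i^Td+\tfrac12Kt^2|d|^2.$$

Testing (2.4) first, this version evaluates the functions only at strictly feasible points. All results hold for both versions. The proofs use only that, on bounded sets,

$$g_i(x+td)\le\hat g_i(t)=g_i+t\nabla g_i^Td+O(t^2|d|^2). \tag{2.6}$$

We consider two ways of choosing the matrices.

**(M1)** $\{B^k\}$ is any sequence with $\kappa(B^k)$ bounded.

**(M2)** $B^0$ is arbitrary, and $B_+=U(B,s,y)$, where $s=td$, $y=\nabla_xL(x_+,\lambda_0)-\nabla_xL(x,\lambda_0)$, and $U$ is Powell's update [10]:

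$$U(B,s,y)=B-\frac{Bss^TB}{q}+\frac{\eta\eta^T}{s^T\eta},\qquad q=s^TBs, \tag{2.7}$$

$$\eta=\theta y+(1-\theta)Bs,\qquad \theta=\frac{4q/5}{\max\{q-s^Ty,\ 4q/5\}}.$$

For a fixed $\bar\kappa\ge2$, we *restart* with $B=I$ in step 1 whenever

$$\kappa(B)>\bar\kappa\exp\sqrt{\log(1+1/\varepsilon(x))}. \tag{2.8}$$

Note that $s^T\eta=\max\{s^Ty,q/5\}$ and $\det U=(s^T\eta/q)\det B\ge\frac15\det B$.

## 3. GLOBAL CONVERGENCE THEOREM

**Lemma 3.1.** Let $x\in\Omega_0$ not be a Kuhn-Tucker point. Then (2.1) and (2.3) have unique solutions, $\delta>0$, and

$$\nabla f^Td\le-\chi/2\le-\delta,\qquad \nabla g_i^Td\le-\delta\ \text{ if } g_i(x)=0. \tag{3.1}$$

*Proof:* A solution of the homogeneous system satisfies $d^TBd-\lambda^TRG\lambda=0$. Hence $d=0$, $G\lambda=0$ and $A\lambda=0$, and regularity gives $\lambda=0$.

From (2.1),

$$\chi=d_0^TBd_0+\sum_i\lambda_{0i}^2|g_i|/\omega_i+|\lambda_0^-|^2. \tag{3.2}$$

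If $\chi=0$, then $x$ is a Kuhn-Tucker point. So $\chi>0$ and $\delta>0$.

The two systems have the same symmetric matrix. Therefore

$$-\nabla f^Td=-\nabla f^Td_0+\lambda_0^T(\lambda_0^--\delta\mathbf 1)=\chi-\delta\mathbf 1^T\lambda_0 .$$

Since $\delta\le\chi/(2+2|\lambda_0|_1)$, the first part of (3.1) follows. The second is read from (2.3). ∎

By (2.6) and (3.1), step 3 terminates at every strictly feasible point. The iterates are strictly feasible, and $f(x_+)\le f(x)-t\chi/8$. From now on we suppose that the sequence is infinite.

**Theorem 3.1.** With (M1) or (M2), every accumulation point of $\{x^k\}$ is a Kuhn-Tucker point.

*Proof:* Suppose that a subsequence tends to $\bar x$ with $\varepsilon(\bar x)>0$. Along it $\kappa(B^k)$ is bounded, by (M1) or (2.8), so we may assume that $B^k$ tends to a positive definite matrix. By Lemma 3.1, $d$, $\chi$ and $\delta$ converge to their values at $\bar x$, and the limits of $\chi$ and $\delta$ are positive.

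For late indices of the subsequence, $\nabla g_i^Td\le-3\delta/4$ if $g_i(\bar x)=0$, while the other $g_i$ stay away from zero. By (2.6) and (3.1), conditions (2.4) and (2.5) then hold for all $t$ below a fixed positive number. Thus $f$ decreases by a fixed amount infinitely often, which contradicts i). ∎

## 4. SOME RESULTS CONCERNING ONE ITERATION NEAR A SOLUTION

Fix a nondegenerate point $x^*$. For $x$ strictly feasible, put

$$z=x-x^*,\quad e=|z|,\quad \varphi=f(x)-f(x^*),\quad \sigma=-\lambda^{*T}g(x),\quad r=\sigma/e^2 .$$

We call $\sigma$ the *slack* and $r$ the *reserve*.

The letters $c,C$ denote positive constants that do not depend on $B$. With $\kappa=\kappa(B)$, we write $\alpha\lesssim\beta$ or $\alpha=\tilde O(\beta)$ if $|\alpha|\le\kappa^a\beta$ for an exponent $a$ that does not depend on $x$ or $B$. Since $\kappa\ge2$, this absorbs constants.

The pair $(x,B)$ is *close* if $0<e\le\kappa^{-\bar a}$. The exponent $\bar a$ is fixed large enough for the finitely many estimates below.

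Near $x^*$ we have

$$|Qz|\le C(\sigma+e^2),\qquad \varphi=\sigma+O(e^2),\qquad ce^2\le\varphi\le Ce, \tag{4.1}$$

$$\omega=\lambda^*+O(e),\qquad ce\le\varepsilon\le Ce. \tag{4.2}$$

These follow from Taylor's formula and nondegeneracy. The lower bound on $\varepsilon$ holds because the Jacobian of $(x,\pi)\mapsto(\nabla f+A\pi,G\pi)$ is nonsingular at $(x^*,\lambda^*)$.

Since $H$ is positive definite on $T$, we also have

$$|v|\le C(|PHv|+|Qv|)\quad\text{for all } v. \tag{4.3}$$

**Lemma 4.1.** For a close pair, $\lambda_0-\lambda^*=\tilde O(e)$ and

$$e\lesssim|d|\lesssim e,\qquad Q(z+d)=\tilde O(e^{3/2}),\qquad P\big(Bd+\nabla_xL(x,\lambda^*)\big)=\tilde O(e^2), \tag{4.4}$$

$$\sigma/2\le\chi,\qquad e^2\lesssim\chi\le2\sigma+\tilde O(e^2), \tag{4.5}$$

$$e^2\lesssim\delta,\qquad c\min\{e^{3/2},e^2\psi(r)\}\le\delta\le Ce^{3/2}, \tag{4.6}$$

$$|g_i+\nabla g_i^Td+\delta|\le\delta/4\qquad(i\in J). \tag{4.7}$$

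*Proof:* Multiply the second block of each system by $R^{-1}$. The matrix becomes

$$\mathcal K=\begin{pmatrix}B&A\\ \operatorname{diag}(\omega)A^T&G\end{pmatrix}.$$

At $x^*$, with $\omega=\lambda^*$, its inverse is $\tilde O(1)$. Indeed, the inactive rows determine the inactive multipliers, the active rows determine $Qd$, and $B$ is invertible on $T$. The matrix at $x$ differs from this one by $O(e)$, so $\|\mathcal K^{-1}\|\lesssim1$.

Now $\mathcal K(d_0,\lambda_0-\lambda^*)=-(\nabla_xL(x,\lambda^*),G\lambda^*)=O(e)$. Hence $d_0$ and $\lambda_0-\lambda^*$ are $\tilde O(e)$. Thus $\lambda_{0i}>0$ for $i\in J$, and $\lambda_{0i}=\omega_i\nabla g_i^Td_0/|g_i|=\tilde O(e^2)$ for $i\notin J$.

Since $\delta\le Ce^{3/2}$, both $d-d_0$ and $\lambda-\lambda_0$ are $\tilde O(e^{3/2})$. The inactive rows of (2.3) then give $\lambda_i=\tilde O(e^2)$ for $i\notin J$. The active rows give

$$g_i+\nabla g_i^Td+\delta=(1-\lambda_i/\omega_i)g_i=\tilde O(e\sigma),\qquad i\in J. \tag{4.8}$$

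The left side is $\nabla g_i(x^*)^T(z+d)+\delta+\tilde O(e^2)$, which proves the estimate of $Q(z+d)$.

Next, $Bd+\nabla_xL(x,\lambda^*)=-A(\lambda-\lambda^*)$, and $P\nabla g_i=O(e)$ for $i\in J$. This proves the last estimate in (4.4). Since $\nabla_xL(x,\lambda^*)=Hz+o(e)$, these two estimates and (4.3) give $e\lesssim|d|$.

Formula (3.2) now reads

$$\chi=d_0^TBd_0+(1+\tilde O(e))\sigma+(\text{nonnegative terms of size }\tilde O(e^3)).$$

This gives (4.5). Then (4.6) follows from (2.2), (4.2) and the properties of $\psi$.

Finally, $\sigma\le Ce$ and $r\le C/e$, so $\delta\ge c\min\{e^{3/2},\ \sigma/\sqrt{\log(1/e)}\}$. With (4.8), this proves (4.7). ∎

**Lemma 4.2.** There are exponents $a_1,a_2$ such that, for a close pair:

i) $1\lesssim t$, and $t=1$ whenever $r\ge\kappa^{a_1}$;

ii) $\sigma_+\le(1-t)\sigma+C\delta+\tilde O(e^2)$, and $\sigma_+\ge(1-t)\sigma+ct\delta$ if $J\ne\emptyset$;

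iii) $e_+\lesssim e$, while $\sigma_+$ and $Qz_+$ are $\tilde O(e^{3/2})$;

iv) $\varphi_+\le(1-\kappa^{-a_2})\varphi$.

*Proof:* For $i\notin J$, (2.4) holds for all $t\le1$, because $\hat g_i(t)\le-\sqrt\varepsilon$. For $i\in J$, (4.7) gives

$$g_i+t\nabla g_i^Td+t\delta/2\le(1-t)g_i-t\delta/4<0. \tag{4.9}$$

By (2.6) and (3.1), both tests therefore hold as soon as $Ct|d|^2\le\delta$. Part i) follows from (4.6), since $\psi(r)\ge c\sqrt r$ for $r\ge1$.

For $i\in J$ we have $\hat g_i(t)=\tilde O(e)$, so $\hat g_i(t)>-\sqrt\varepsilon$. The accepted step thus satisfies the second alternative in (2.4), and (4.9) gives the lower bound in ii). The upper bound follows from (4.7) and Taylor's formula.

If $t<1$, then $\sigma\lesssim e^2$ by i). So ii), (4.6) and (4.1) give iii).

Lastly, $\varphi\lesssim\chi$ by (4.1) and (4.5), and $\varphi_+\le\varphi-t\chi/8$. This gives iv). ∎

## 5. UNIT STEPS AND SUPERLINEAR CONVERGENCE

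We first show that a large reserve suffices, whatever the quality of the matrices.

**Lemma 5.1.** Let $J\neq\emptyset$. Suppose that the pairs $(x^k,B^k)$ are close for large $k$, and that $r_k/\kappa_k^{\,b}\to\infty$ for every $b$. Then $t_k=1$ for large $k$, and $\varphi_{k+1}/\varphi_k\to0$.

*Proof:* Lemma 4.2 i) gives $t_k=1$. By (4.5), $\sigma_k/2\le\chi_k\le3\sigma_k$, so $\chi_k/\varepsilon_k^2\to\infty$. Hence

$$\delta_k\le\chi_k\big/\sqrt{\log(3+\chi_k/\varepsilon_k^2)}=o(\sigma_k).$$

Lemma 4.2 ii) gives $\sigma_{k+1}=o(\sigma_k)$, and (4.1) gives $\varphi_k/\sigma_k\to1$. ∎

Consider the two conditions

$$|P(H-B^k)Pd^k|=o(|d^k|), \tag{5.1}$$

$$|P(H-B^k)d^k|=o(|d^k|). \tag{5.2}$$

The first is hypothesis c). The matrix of [1] reduces to $H$ on $T$ here, because the inactive weights $\omega_i$ tend to zero. The second is the condition of Boggs, Tolle and Wang [14].

**Theorem 5.1.** Suppose that $\kappa(B^k)$ is bounded, that a nondegenerate point $x^*$ is an accumulation point of $\{x^k\}$, and that (5.1) or (5.2) holds. Then $x^k\to x^*$, $t_k=1$ for all large $k$, and

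$$\frac{f(x^{k+1})-f(x^*)}{f(x^k)-f(x^*)}\to0,\qquad \frac{|x^{k+2}-x^*|}{|x^k-x^*|}\to0 .$$

Moreover, $x^k\to x^*$ Q-superlinearly if and only if (5.2) holds.

*Proof:* Since $\kappa$ is bounded, $\tilde O$ means $O$. We have $\varphi_k\downarrow0$. If $e_k$ is small, then $e_{k+1}\le Ce_k$, so (4.1) applies at $x^{k+1}$ and gives $e_{k+1}\le C\sqrt{\varphi_{k+1}}$. Thus $x^k\to x^*$.

By (4.4),

$$PH(z+d)=P(H-B)d+o(e),\qquad Q(z+d)=o(e). \tag{5.3}$$

With (4.3), this shows that (5.2) is equivalent to $z+d=o(e)$. Also $|Qd|\le C\sigma+o(e)$. Hence either hypothesis gives

$$|z+d|\le C\sigma+o(e). \tag{5.4}$$

Suppose first that $J=\emptyset$. Then $d=-z+o(e)$, so

$$f(x+d)-f(x)=-\tfrac12z^THz+o(e^2),\qquad \nabla f^Td=-z^THz+o(e^2).$$

The unit step is accepted, and $e_{k+1}=o(e_k)$. Since $\varphi$ is of order $e^2$, all assertions follow.

Now let $J\neq\emptyset$. By Lemma 4.2 i), there is $\bar r$ such that $t_k=1$ when $r_k\ge\bar r$ and $k$ is large. We examine the two kinds of step.

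*A short step adds to the reserve.* Let $t\le\frac12$. Then $r<\bar r$, and (5.4) gives $|z+d|\le e/4$ for large $k$. Therefore

$$e_+^2\le(1-\tfrac34t)^2e^2\le(1-t)e^2.$$

Lemma 4.2 and $\delta\ge ce^2$ give

$$r_+\ge\frac{(1-t)\sigma+ct\delta}{(1-t)e^2}\ge r+c'$$

with a fixed $c'>0$. Short steps therefore cannot continue forever.

*A unit step leaves a large reserve.* Let $t=1$, so that $\sigma_+\ge c\delta$. If $\sigma\ge e^{5/4}$, then $\delta\ge ce^{3/2}$ by (4.6). As $e_+\le Ce$, we get $r_+\ge ce^{-1/2}$. If $\sigma<e^{5/4}$, then $e_+=o(e)$ by (5.4), while $\sigma_+\ge ce^2$. Hence $r_{k+1}\to\infty$ along the indices of unit steps.

A late unit step is thus followed by another one, and $r_k\to\infty$. Lemma 5.1 gives the assertion on $f$.

By (5.4) and Lemma 4.2 iii),

$$e_{k+2}\le C\sigma_{k+1}+o(e_{k+1})=o(e_k).$$

The last assertion follows from (5.3), since $z^{k+1}=z^k+d^k$. ∎

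**Remark.** The projected condition alone does not give the one-step contraction of the iterates asserted in [1, Theorem 5.1]. Near the origin, take

$$f=x_2+\tfrac12x_1^2+x_1x_2,\qquad g=-x_2,\qquad B=I.$$

Then $x^*=0$, $\lambda^*=1$, $P(H-B)P=0$, and $B$ leaves the normal subspace invariant. At $x=(0,\alpha)$, the algorithm of [1] with unit weight gives $d_0=(-\alpha,-\alpha/(1+\alpha))$ and $d=d_0+O(\alpha^2)$. Hence $|x+d|/|x|\to1$ as $\alpha\downarrow0$.

The cause is the block $PHQ$, as in the examples of Byrd and Yuan [15]. Theorem 5.1 shows that this block does not affect the one-step rate of the objective values.

## 6. PRACTICAL IMPLEMENTATION: THE DAMPED BFGS UPDATE

We now use (M2), and assume that the second derivatives are Lipschitz near $x^*$. We shall not prove (5.1) or boundedness of the matrices in general. Instead, we show that the reserve outlasts any deterioration of $B$.

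Choose linear coordinates in which $Hv=v$ for $v\in T$. For this, take an $H$-orthonormal basis of $T$ and complete it with a basis of the $H$-conjugate complement. Formula (2.7) is covariant, and $e$ and $\kappa$ change by bounded factors. The estimates of section 4 therefore remain valid.

Let $M$ be the compression of $B$ to $T$, and define

$$\mu(B)=\min\{\mu\ge2:H\preceq\mu B\},\qquad \Phi(B)=\log\det\tfrac12(I+B)-\tfrac12\log\det B .$$

In terms of the eigenvalues $\beta_i$ of $B$, $\Phi(B)=\sum_i\log\frac12(\beta_i^{1/2}+\beta_i^{-1/2})$. Hence

$$0\le\Phi(B)\le\tfrac n2\log\kappa,\qquad \log\kappa\le2\Phi(B)+\log4. \tag{6.1}$$

The function $\Phi$ is the S-divergence [16]. The use of matrix potentials for BFGS is due to Byrd and Nocedal [17]. Measuring progress in a changing norm, with a logarithmic potential, follows Rodomanov and Nesterov [18]. The separation of nearly tangential steps from the others goes back to Powell [10].

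**Lemma 6.1.** Let $\tilde B=U(B,s,Hs)$ and $\mu=\mu(B)$. Then

$$\mu(\tilde B)\le5\mu,\qquad \Phi(\tilde B)\le\Phi(B)+C\log\mu.$$

If $s^THs\ge0$, then $\mu(\tilde B)\le\mu$.

*Proof:* Scale $s$ so that $s^TBs=1$. Put

$$h=s^THs,\qquad p=s^T\eta=\theta h+1-\theta\ge\tfrac15,\qquad \gamma=1-\theta h/p\ge0.$$

Write $v=\alpha s+w$ with $s^TBw=0$, and put $\beta=s^THw$ and $\xi=\alpha+\theta\beta/p$. Expansion gives

$$v^T\tilde Bv=w^TBw+p\xi^2,\qquad v^THv=w^THw+h\xi^2+2\gamma\xi\beta-\frac{\theta(1+\gamma)}{p}\beta^2 .$$

If $h\ge0$, then $\theta\ge\frac45$. Maximizing the last two terms over $\beta$, and using $h=(1-\gamma)p/\theta$, we get

$$v^THv\le w^THw+\frac{p\xi^2}{\theta(1+\gamma)}\le\mu\,v^T\tilde Bv .$$

If $h<0$, then $\gamma>1$ and $p=\frac15$. For $v'=(\xi/\gamma)s+w$,

$$v^THv-v'^THv'=\frac{\gamma^2-1}{h}\Big(\frac{h\xi}{\gamma}+\beta\Big)^2\le0 .$$

So $v^THv\le\mu(\xi^2+w^TBw)\le5\mu\,v^T\tilde Bv$.

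It remains to bound $\Phi$. Let $E=\mu B-H\succeq0$. Then

$$\eta=(\theta\mu+1-\theta)Bs-\theta Es,\qquad \theta s^TEs=\theta\mu+1-\theta-p\le\mu.$$

The Cauchy-Schwarz inequality for $E$ gives $(\eta^Tv)^2\le2\mu^2\alpha^2+2\mu\,v^TEv$. Hence $\tilde B\preceq20\mu^2B+10\mu\|H\|I$, and

$$I+\tilde B\preceq20\mu^2(1+\|H\|)(I+B).$$

Together with $\det\tilde B\ge\frac15\det B$, this proves the bound. ∎

**Lemma 6.2.** Let $M$ be any symmetric positive definite matrix, $|w|=1$ and $\hat M=U(M,w,w)$. Put

$$\Delta=\Phi(M)-\Phi(\hat M),\qquad \hat\varrho^2=\frac{(w-Mw)^T(I+\hat M)^{-1}(w-Mw)}{(Mw)^T(I+M)^{-1}Mw}.$$

Then $\log(1+\hat\varrho^2)\le32\Delta$, so that $\Delta\ge0$. Moreover $|tw-Mw|\le\exp(32\Delta)|Mw|$ for $0\le t\le1$.

*Proof:* In an orthonormal basis beginning with $w$,

$$M=\begin{pmatrix}q&b^T\\ b&\Sigma+bb^T/q\end{pmatrix},\qquad \hat M=\begin{pmatrix}\hat q&\hat b^T\\ \hat b&\Sigma+\hat b\hat b^T/\hat q\end{pmatrix},$$

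where $\hat b=(1-\theta)b$ and $\hat q=\theta+(1-\theta)q=\max\{1,q/5\}$. Put $\beta=b^T(I+\Sigma)^{-1}b$ and

$$D=1+\frac{(1-\theta)^2\beta}{\hat q(1+\hat q)},\qquad Z=\frac1D\Big(1+\frac{\beta}{q(1+q)}\Big),\qquad Y=\frac{(1+q)^2\hat q}{(1+\hat q)^2q}.$$

Taking Schur complements gives $\Delta=\frac12\log Y+\log Z$. We have $Z\ge1$, because $\hat q\ge(1-\theta)q$ and $1+\hat q\ge(1-\theta)(1+q)$.

By the Cauchy-Schwarz inequality, the denominator of $\hat\varrho^2$ is at least $q^2/(1+q)$. Block inversion, with $(1-\theta)(1-q)=1-\hat q$, evaluates the numerator. We obtain

$$\hat\varrho^2\le\frac{1+q}{q^2}\Big[\frac{(1-q)^2}{1+\hat q}+\frac{4\beta}{(1+\hat q)^2D}\Big].$$

If $q\le5$, then $\hat q=D=1$, $(1-q)^2=4q(Y-1)$ and $\beta=q(1+q)(Z-1)$. Hence

$$\hat\varrho^2\le8Y(Y-1)+4Y(Z-1)\le8(Y^2Z-1),$$

and $1+\hat\varrho^2\le(Y^2Z)^8\le\exp(32\Delta)$.

If $q>5$, then $Y\ge\frac95$, $1+q\le5(1+\hat q)$ and $\beta/D\le q(1+q)Z$. Hence $1+\hat\varrho^2\le6+20Z\le26Z\le\exp(32\Delta)$.

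By convexity, it suffices to prove the last assertion for $t=1$. We have $|w-Mw|^2=|Mw|^2+1-2q$ and $|Mw|\ge q$. The assertion is clear for $q\ge\frac12$. For $q<\frac12$ we have $Y\ge\frac98$, and

$$|w-Mw|/|Mw|\le1/q\le4Y\le Y^{13}\le\exp(26\Delta).\qquad∎$$

Define

$$\|v\|_B^2=(Pv)^T(I+M)^{-1}Pv+|Qv|^2,\qquad \varrho=\|z+d\|_{B_+}\big/\|z\|_B .$$

Thus $|v|^2/(1+\kappa)\le\|v\|_B^2\le|v|^2$. We call $x$ *oblique* if $|Qz|>e^{9/8}$.

**Lemma 6.3.** Let $(x,B)$ be close, and put $\tau=e^{1/9}$.

i) In all cases $\mu(B_+)\le6\mu(B)$, $\Phi(B_+)\le\Phi(B)+C\log\mu(B)$ and $\varrho\lesssim1$.

ii) If $x$ is not oblique, then $\log\mu$ and $\Phi(B)$ increase by at most $\tau$. There is also $\Delta\ge0$ such that

$$\Phi(M_+)\le\Phi(M)-\Delta+\tau,\qquad \max\{\log(1+\varrho^2),\ \log(e_+/e)\}\le32\Delta+\tau .$$

iii) If $x_+$ is oblique, then $e_+\le e^{5/4}$.

*Proof:* The update is unchanged when $s$ and $y$ are scaled together. For $\frac12\le|s|\le2$ and $|y|\le C$, all denominators in (2.7) are at least $1/(20\kappa)$. So $U$ is bounded and Lipschitz in $(s,y)$, with constants $\tilde O(1)$. The determinant bound gives $\kappa(U)\lesssim1$. The functions $\log\mu$, $\Phi$ and $(I+M)^{-1}$ also have Lipschitz constants $\tilde O(1)$ near these matrices.

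By Lemma 4.1 and the Lipschitz assumption, $y=Hs+\tilde O(e)|s|$. Hence $B_+=U(B,s,Hs)+\tilde O(e)$, and Lemma 6.1 gives i).

For ii), put $w=Pd/|Pd|$. Since $\nabla_xL(x,\lambda^*)=Hz+O(e^2)$ and $PHz=Pz$, (4.4) gives

$$d=|Pd|\,\big(w+\tilde O(e^{1/8})\big),\qquad z=-|Pd|\,\big(Mw+\tilde O(e^{1/8})\big).$$

As $Hw=w$, it follows that $B_+=U(B,w,w)+\tilde O(e^{1/8})$. The compression of $U(B,w,w)$ to $T$ is $U(M,w,w)$.

Apply Lemma 6.1 with $s=w$, and Lemma 6.2 to both $B$ and $M$. Take for $\Delta$ the number associated with $M$. All errors are $\tilde O(e^{1/8})$, and hence at most $\tau$.

For iii), Lemma 4.2 iii) gives $e_+^{9/8}\lesssim e^{3/2}$, so $e_+\lesssim e^{4/3}$. ∎

Consider a run without restarts. Put $k_0=0$, and let $k_1<k_2<\dots$ be the positive indices of oblique iterates. *Phase $j$* consists of the indices $k_j\le k<k_{j+1}$; the last phase may be infinite.

**Lemma 6.4.** There are constants $a_0,C_0$ with the following property. Suppose that a run without restarts begins at a strictly feasible point with $e_0\le\kappa_0^{-a_0}$. Put

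$$\Gamma_j=C_0(j+1)^2\log\kappa_0,\qquad X_j=(9/8)^j\log(1/e_0).$$

Then all pairs are close, $\sum_k\tau_k\le1$, and for $k$ in phase $j$,

$$\log\kappa_k\le\Gamma_j,\qquad e_k\le\exp(-0.9X_j),\qquad \sum_{l\text{ in phase }j}\log(1+\varrho_l^2)\le\Gamma_j . \tag{6.2}$$

*Proof:* We use induction on $k$. Suppose that the pairs with index $l<k$ are close, and that $\sum_{l<k}\tau_l\le1$. Let $k$ lie in phase $j$.

Apply Lemma 6.3 i) to the first step of each phase, and ii) to the other steps. Up to index $k$ we obtain successively

$$\log\mu\le C(j+1)\log\kappa_0,\qquad \Phi(B)\le C(j+1)^2\log\kappa_0 .$$

By (6.1), $\log\kappa$ satisfies a bound of the second form.

Within a phase, the sum of the $\Delta_l$ is at most $\Phi(M_{k_j+1})+1$. The first step of the phase multiplies $e$ by $\tilde O(1)$ and has $\varrho\lesssim1$. For a suitable $C_0$, independent of $a_0$, we thus have the first and third bounds of (6.2) up to index $k$, and

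$$e_k\le\exp(\Gamma_j)\,e_{k_j}.$$

The same holds for the earlier phases.

Since $X_j\ge(9/8)^ja_0\log\kappa_0$, taking $a_0$ large makes $\Gamma_j/X_j$ as small as we wish, uniformly in $j$. In particular $\Gamma_j\le X_j/10$.

If $e_{k_j}\le\exp(-X_j)$, then $e\le\exp(-0.9X_j)$ throughout phase $j$. Lemma 6.3 iii) then gives

$$e_{k_{j+1}}\le\exp(-\tfrac54\cdot0.9X_j)=\exp(-X_{j+1}).$$

This proves the second bound of (6.2). For $a_0$ large, it also shows that pair $k$ is close.

Finally, (4.1) and Lemma 4.2 iv) give, in phase $j$,

$$e_l^2\le C\,e_{k_j}\big(1-\exp(-a_2\Gamma_j)\big)^{l-k_j}.$$

The contribution of this phase to $\sum_{l\le k}\tau_l$ is therefore at most $C\exp(a_2\Gamma_j-X_j/18)$. For $a_0$ large, these numbers have sum at most one. The induction is complete. ∎

**Theorem 6.1.** Use (M2), with any $B^0$. Suppose that $\{x^k\}$ accumulates at a nondegenerate point $x^*$, near which the second derivatives are Lipschitz. Then:

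i) $x^k\to x^*$, and there are finitely many restarts;

ii) $t_k=1$ for all large $k$;

iii) $\big(f(x^{k+1})-f(x^*)\big)\big/\big(f(x^k)-f(x^*)\big)\to0$;

iv) $|x^k-x^*|^{1/k}=O\big((\log^3k/k)^{1/2}\big)$.

*Proof:* By (2.8) and (4.2), the matrix used at a point near $x^*$ satisfies $\log\kappa=o(\log(1/e))$. So Lemma 6.4 applies from every iterate sufficiently near $x^*$, until the next restart.

If a restart occurs, it does so at a point whose error is as small as we wish. Apply the lemma again from that point, with the identity matrix. By (6.2),

$$\log\kappa_k\le C(j+1)^2,\qquad \log(1/e_k)\ge0.9\,(9/8)^j\log(1/e_0),$$

where $e_0$ is the error at the restart. If $e_0$ is small enough, (2.8) is never met again. This proves i). We renumber the iterates so that Lemma 6.4 applies to the whole run.

For ii) and iii) there are two cases.

*a) There are finitely many phases.* By (6.2), $\kappa_k$ is bounded and $\varrho_k\to0$. Hence $z^k+d^k=o(e_k)$, which is (5.2) by (5.3). Theorem 5.1 applies.

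*b) There are infinitely many phases.* Then $J\ne\emptyset$. Consider phase $j$, with $j$ large, and put $S=\exp(j^6)$. By (6.2), $e_l^{3/2}\ge Se_l^2$ throughout the phase. Also

$$\psi(r)\ge\min\{r,S\}\big/\sqrt{\log(3+S)}.$$

So (4.6) and Lemma 4.2 ii) give a number $\Lambda=Cj^3\ge1$ such that

$$t_l=1\quad\Longrightarrow\quad\sigma_{l+1}\ge\Lambda^{-1}\min\{Se_l^2,\ \sigma_l\}. \tag{6.3}$$

The first point of the phase is oblique. By (4.1), its slack satisfies $\sigma\ge ce^{9/8}\ge Se^2$.

Let $l$ lie in the phase, and suppose that the steps $k_j,\dots,l-1$ are unit steps. By (6.3), there is $i\in[k_j,l]$ with

$$\sigma_l\ge S\,\Lambda^{-(l-i)}e_i^2 .$$

For unit steps, the numbers $\varrho$ are the ratios of the successive norms $\|z\|_B$. Bernoulli's inequality gives $\Lambda\varrho^2\le(1+\varrho^2)^\Lambda$. Hence, by (6.2),

$$\Lambda^{l-i}e_l^2\le(1+\kappa_l)\,e_i^2\prod_{\nu=i}^{l-1}\Lambda\varrho_\nu^2\le\exp\big((\Lambda+2)\Gamma_j\big)\,e_i^2 .$$

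Since $\Lambda\Gamma_j=O(j^5)$, we conclude that

$$r_l\ge\exp\big(j^6-O(j^5)\big)\ge\sqrt S .$$

On the other hand, $\log\kappa_l=O(j^2)$. Lemma 4.2 i) therefore gives $t_l=1$, and the induction continues through the phase. It also follows that $r_l/\kappa_l^{\,b}\to\infty$ for every $b$. Lemma 5.1 gives iii).

To prove iv), suppose that the steps are unit from index $\bar k$ on. Let $k$ lie in phase $j$, and put $N=k-\bar k$. By (6.2),

$$\sum_{l=\bar k}^{k-1}\log(1+\varrho_l^2)\le(j+1)\Gamma_j.$$

Jensen's inequality for $u\mapsto\log(1+\exp u)$ gives

$$e_k\le C\exp(\Gamma_j)\,\Big(\exp\frac{(j+1)\Gamma_j}{N}-1\Big)^{N/2}.$$

If $(9/8)^j\le k^2$, then $(j+1)\Gamma_j=O(\log^3k)$, and iv) follows. Otherwise (6.2) gives the stronger bound $e_k\le\exp(-ck^2)$. ∎

Case a) also gives one-step Q-superlinear convergence of the iterates. In case b) we have not proved this; the one-step rate is established for the objective values. Equality constraints and degenerate solutions are not treated, and we report no numerical experiments.
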